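\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[comma,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Eff}{{\rm Eff}}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{\textbf{The Limits of Online Multi-Asset Mean-Variance Portfolio Selection with an Unknown Long-Term Factor}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal continuous-time mean-variance (MV) portfolio earns a utility gain proportional to $e^\kappa-1$, where $\kappa$ is the squared Sharpe ratio accumulated over the horizon. It needs $\kappa$ at the initial time. We determine how much can be earned without this knowledge in a frictionless market. Take any class of deterministic time-varying markets whose coefficients are observed as time passes. We find an explicit functional $\Lambda$ and a single online rule that earns a constant multiple of $\Lambda+\Lambda^2/4$ or more. In every market of the class, this rule is within a factor $80$ of every online rule whose utility is never below that of the riskless asset. When the future is unrestricted, the best guarantee is asymptotically $\kappa^2/(16\gamma)$ at risk aversion $\gamma$, and for monotone MV utility the best growth exponent is $1/8$. We also treat stationary markets with unknown drift and known covariance, where the variance includes the randomness of the training data. For $1\le\kappa\le\bar\kappa$ and $o(\bar\kappa e^{\bar\kappa})$ assets, we find the exact limiting learning curve as $\bar\kappa\to\infty$. The history it requires is of order $\bar\kappa e^{\bar\kappa}$ horizons.
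\end{abstract}

\section{Introduction}

The mean-variance (MV) model of \cite{Markowitz} was solved in multiple periods by \cite{LiNg} and in continuous time by \cite{ZhouLi}. Let $\gamma$ be the risk aversion and let $\kappa$ be the integral of the squared Sharpe ratio of the market over the horizon. With deterministic coefficients, the pre-commitment portfolio improves on the riskless asset by $(e^\kappa-1)/(4\gamma)$. The time-consistent portfolio of \cite{BC} improves on it by only $\kappa/(4\gamma)$. Since $\kappa$ grows with the horizon and with the number of assets, the exponential gain is a central attraction of the pre-commitment model.

Reinforcement learning (RL) tries to obtain this gain without knowing the market. \cite{WangZhou} introduce the exploratory MV problem, and \cite{HJZ} prove a sublinear Sharpe ratio regret over repeated episodes of a fixed Black--Scholes market. \cite{LWZ} turn to multi-asset markets that vary in time. They split the optimal portfolio into two \emph{immediate factors}, the excess return and the inverse covariance, and one \emph{long-term factor}, the average profitability $K(0,T)=\kappa/T$. Their online algorithm learns the long-term factor separately. Their convergence theorem concerns exact policy iteration, which uses the coefficients on the whole horizon, and the online algorithm is assessed numerically.

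The long-term factor, however, is an average over the future. This leaves open the question behind their design: how much of the pre-commitment utility can \emph{any} online algorithm earn, and what should it use in place of $K(0,T)$?

Several lines of work come close to this question. Robust MV selection optimizes against the worst model in a set \citep{PWZ}. Bayesian MV selection averages over a prior on the drift \citep{BM}, and models with a random horizon prescribe the law of the exit time \citep{Liu}. Investors who continually re-optimize \citep{PP,ChenZhou} still use the future coefficients. Forward performance criteria \citep{MZ} dispense with the horizon by letting the objective evolve. We keep the MV objective, use no prior, and evaluate each market separately. To our knowledge, matching upper and lower bounds were not known in this setting.

The paper makes three contributions.

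1. We solve the online problem, up to a universal constant, for every class of deterministic time-varying markets with observed immediate factors (Theorem \ref{th:main}). Among rules whose utility is never below that of the riskless asset, one explicit rule is nearly optimal in all markets at once. The classical $e^{\kappa/2}$ is replaced by $1+\Lambda/2$, where $\Lambda$ weights the current profitability by the future profitability that is already certain.

2. We find sharp constants when little is known about the future (Theorems \ref{th:sharp} and \ref{th:mmv}). With no restriction on the market, the exponential gain falls to $\kappa^2/(16\gamma)$. When $\kappa$ is only known to lie in an interval, we find the asymptotically best fraction of the classical gain. For monotone MV utility with no restriction on the market, the best exponent is $\kappa/8$, and a half-Kelly portfolio attains it.

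3. We find the sample complexity in stationary markets with known covariance and large $\kappa$, when the variance includes the randomness of the training data (Theorem \ref{th:sample}). It is exponential in $\kappa$. If the single number $\kappa$ is disclosed, a history linear in the number of assets is enough.

Section 2 sets up the model. Section 3 treats time-varying markets and Section 4 stationary ones. Section 5 evaluates the formulas and Section 6 concludes. The proofs are in the Appendices.

\section{Formulation of Problem}

There are a riskless asset with rate $r$ and $n$ risky assets, traded on $[0,T]$ without costs or constraints. The vector of discounted returns is $(\mu(t)-r)dt+\Sigma(t)^{1/2}dB_t$. Here $B$ is a standard $n$-dimensional Brownian motion, $\mu$ is deterministic, and $\Sigma$ is deterministic, positive definite and known. Put
\[
\eta(t)=\Sigma(t)^{-1/2}(\mu(t)-r),\qquad A(t)=|\eta(t)|^2,\qquad k_t=\int_0^tA(s)ds,\qquad \kappa=k_T .
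\]
In the terms of \cite{LWZ}, $A(t)$ is the current profitability and $\kappa-k_t=K(t,T)\cdot(T-t)$. We identify a \emph{market} with a Borel function $\eta:[0,T]\to\mathbb R^n$ such that $\kappa<\infty$.

Let $\Theta_t$ be the discounted amounts in the risky assets, $W_t$ the discounted wealth, and $W_0=w^o$. With $u_t=\gamma\Sigma(t)^{1/2}\Theta_t$ and $X_t=\gamma(W_t-w^o)$, we have
\[
dX_t=u_t^\top dR_t,\qquad dR_t=\eta(t)dt+dB_t,\qquad X_0=0,\quad R_0=0 .
\]
The filtration is generated by $B$ and an independent random seed available at time $0$. A predictable $u$ is \emph{admissible} if $\E\int_0^T|u_t|^2dt<\infty$. The MV objective is
\[
\E(W_T)-\gamma\Var(W_T)=w^o+U/\gamma,\qquad U:=\E(X_T)-\Var(X_T).
\]
We call $U$ the utility. The riskless asset has $U=0$. Completing the square gives
\begin{equation}\label{eq:embed}
U=\max_{c\in\mathbb R}\Big\{c-\tfrac14-\E(c-X_T)^2\Big\}.
\end{equation}

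\subsection{Classical continuous-time MV model}

For a deterministic function $c$, the \emph{target rule} is $u_t=(c_t-X_t)\eta(t)$, that is,
\begin{equation}\label{eq:target}
\Theta_t=\Big(w^o+\frac{c_t}{\gamma}-W_t\Big)\Sigma(t)^{-1}(\mu(t)-r).
\end{equation}
The next lemma describes the first two moments of any portfolio. It is a dynamic form of the classical solution, in the spirit of the mean-field formulation of \cite{CLL}.

\begin{lemma}\label{le:moment}
Let $u$ be admissible. Put $m_t=\E(X_t)$, $V_t=\Var(X_t)$ and $p_t=\eta(t)^\top\E(u_t)/A(t)$, with $p_t=0$ where $A(t)=0$. Then
\begin{equation}\label{eq:moment}
dm_t=p_t\,dk_t,\qquad dV_t\ge(p_t^2-V_t)\,dk_t .
\end{equation}
Every deterministic $p$ with $\int p^2dk<\infty$ is realized, with equality, by the target $c_t=p_t+\int_0^tp\,dk$. Moreover, for $0\le s\le t\le T$,
\begin{align}
U&\le m_t-e^{-(\kappa-k_t)}V_t+\tfrac14\big(e^{\kappa-k_t}-1\big),\label{eq:a}\\
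m_t^2&\le(e^{k_t}-1)V_t,\label{eq:b}\\
m_t&\le m_s+\int_s^t\sqrt V\,dk+\sqrt{(1-e^{-(k_t-k_s)})V_t}.\label{eq:c}
\end{align}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:moment}.
\end{proof}

At $t=0$, \eqref{eq:a} gives $U\le U^*:=(e^\kappa-1)/4$. The constant target $c=e^\kappa/2$ attains this bound, and it is the portfolio of \cite{ZhouLi}.

\subsection{Online rules and the guaranteed profitability}

What the investor knows in advance is a nonempty set $\M$ of markets, called the \emph{class}. It may express bounds, smoothness, forecasts or a parametric model. We impose no structure on it.

An \emph{online rule} assigns an admissible $u^\eta$ to each $\eta\in\M$, so that $u^\eta=u^{\eta'}$ almost everywhere on $[0,t]\times\Omega$ whenever $\eta=\eta'$ on $[0,t]$. Its utility in market $\eta$ is $U(\eta)$. The investor is thus given the immediate factors without error. Any admissible learning algorithm driven by prices and random draws is an online rule once its training data are fixed.

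A rule is \emph{$\delta$-safe} if $U(\eta)\ge-\delta$ for all $\eta\in\M$, and \emph{safe} if this holds with $\delta=0$. For a class containing a market with $\kappa>0$, the \emph{efficiency} is
\[
\Eff(\M)=\sup\{\varepsilon\ge0:\ \text{some online rule has }U(\eta)\ge\varepsilon U^*(\eta)\text{ for all }\eta\in\M\}.
\]
Safety is a weak requirement: a rule that guarantees any fraction of $U^*$ is safe.

For $\eta\in\M$, define the \emph{guaranteed remaining profitability}
\begin{equation}\label{eq:f}
f_t=\inf\Big\{\int_t^T|\eta'(s)|^2ds:\ \eta'\in\M,\ \eta'=\eta\text{ on }[0,t]\Big\}.
\end{equation}
It is known at time $t$. We have $0\le f_t\le\kappa-k_t$, and $k_t+f_t$ is nondecreasing, so $f$ is measurable. Put
\begin{equation}\label{eq:Lambda}
\Lambda_t=\int_0^tA(s)e^{f_s/2}ds,\qquad \Lambda=\Lambda_T,\qquad \Gamma=\int_0^TA(s)e^{f_s}ds,\qquad Y=\Big(1+\frac\Lambda2\Big)^2-1 .
\end{equation}

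\section{The Online Portfolio Selection}

\subsection{An arbitrary class of markets}

Our main result shows that $Y$ plays the role for online rules that $e^\kappa-1$ plays in the classical model.

\begin{theorem}\label{th:main}
Let $\M$ be any class of markets, with any $n$ and $T$.
\begin{itemize}
\item[(i)] The rule \eqref{eq:target} with target
\begin{equation}\label{eq:rule}
c_t=\frac18\Big(1+\frac{\Lambda_t}2+e^{f_t/2}\Big)^2
\end{equation}
is online and safe. For every $\eta\in\M$ it satisfies
\[
U(\eta)\ge\frac\Lambda8+\frac{\Lambda^2}{64}\ge\frac Y{16}.
\]
\item[(ii)] For $\delta\ge0$, every $\delta$-safe online rule satisfies, for every $\eta\in\M$,
\begin{equation}\label{eq:upper}
U(\eta)\le\Big(\frac\Lambda2+\sqrt{\frac{3\Gamma}2}\Big)^2+\Lambda\sqrt\delta\le5Y+\Lambda\sqrt\delta .
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:main}.
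\end{proof}

Rule \eqref{eq:rule} therefore earns at least $1/80$ of the utility of any safe rule in any market, even when the competitor is designed for that market. The theorem also characterizes the classes on which a fixed fraction of the classical utility can be guaranteed:
\[
\frac\varrho4\le\Eff(\M)\le20\varrho,\qquad \varrho:=\inf_{\eta\in\M,\ \kappa>0}\frac{Y}{e^\kappa-1}.
\]

The rule is simple to run. At time $t$ the investor evaluates \eqref{eq:f}, updates the scalar $\Lambda_t$, and holds the classical portfolio with $e^{K(0,T)\cdot T}$ replaced by $2c_t$. Part (ii) uses only \eqref{eq:moment}, so it also covers the exploratory wealth process of \cite{WangZhou}, in which exploration adds a nonnegative term to $dV$.

Four examples show the range of the formula.

\emph{Known future.} If $\M$ has one element, then $f_t=\kappa-k_t$ and $Y=e^\kappa-1$.

\emph{Bounded profitability.} Let $\M$ consist of the markets with $0<a\le A(t)\le b$. Then $f_t=a(T-t)$ and $e^{aT}\le1+Y\le(b/a)^2e^{aT}$. A safe rule is held to the exponent $aT$ of the worst market, even when the market it observes has $\kappa=bT$.

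\emph{Slow variation.} Let $\M$ consist of the markets with $|\eta(t)-\eta(s)|\le\beta|t-s|$, where $\beta>0$. Then
\[
f_t=\int_0^{T-t}(|\eta(t)|-\beta s)_+^2ds\le\frac{A(t)^{3/2}}{3\beta}.
\]
If the market turns out to be constant, then $AT\le\Lambda\le ATe^{A^{3/2}/(6\beta)}$. For fixed $A,\beta>0$, the best safe utility has order $T^2$ as $T\to\infty$, while $U^*$ has order $e^{AT}$. The mere possibility of slow change removes the exponential growth.

\emph{Unrestricted future.} On the class $\M_{\rm all}$ of all markets, $f=0$ and $\Lambda=\Gamma=\kappa$.

\subsection{Sharp constants}

Write $\M[\kappa_1,\kappa_2]$ for the class of all markets with $\kappa_1\le\kappa\le\kappa_2$. It describes an investor who has an interval forecast of the long-term factor.

\begin{theorem}\label{th:sharp}
\begin{itemize}
\item[(i)] The target $c_t=\frac12+\frac34k_t+\frac18k_t^2$ gives, in every market,
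\begin{equation}\label{eq:16}
U=\frac{\kappa^2}{16}+\frac{3\kappa}8-\frac{1-e^{-\kappa}}8 .
\end{equation}
If an online rule on $\M_{\rm all}$ has $U\ge a\kappa^2-C$ in every market, for constants $a$ and $C$, then $a\le1/16$.
\item[(ii)] Let $\Delta=\kappa_2-\kappa_1$. As $\kappa_2\to\infty$, uniformly in $\kappa_1\in[0,\kappa_2]$, $n$ and $T$,
\[
\Eff\big(\M[\kappa_1,\kappa_2]\big)=(1+o(1))\,\sech^2\Big(\frac\Delta2\Big)\Big(1+\frac\Delta2e^{-\kappa_1/2}\Big)^2 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:sharp}.
\end{proof}

A constant target already has efficiency $\sech^2(\Delta/2)$, so the last factor in (ii) bounds the whole benefit of online updating. For large $\kappa_2$, an efficiency close to one requires $\kappa$ to be known in advance with a small \emph{absolute} error.

For $\kappa_1=0$, the rule constructed in the proof of (ii) is safe on $\M_{\rm all}$ and earns $(1+o(1))\kappa_2^2/4$ when $\kappa=\kappa_2$. The leading term $\Lambda^2/4$ in \eqref{eq:upper} is therefore sharp. Together with (i), this also shows that the factor $80$ cannot be replaced by a number below $4$.

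\subsection{Monotone MV utility}

Variance penalizes gains as well as losses, and one may suspect that this causes the collapse. We therefore allow the investor to discard wealth after the market has been revealed. This gives the monotone MV utility of \cite{MMRT}; see also \cite{Cerny}. By \eqref{eq:embed}, it equals
\begin{equation}\label{eq:mmv}
U^+(X):=\sup_{X'\in L^2,\ X'\le X}\{\E(X')-\Var(X')\}=\sup_{c\in\mathbb R}\Big\{c-\tfrac14-\E(c-X)_+^2\Big\}.
\end{equation}

\begin{theorem}\label{th:mmv}
\begin{itemize}
\item[(i)] The rule $u_t=\frac12(X_t+\frac14)\eta(t)$ has $U^+(X_T)\ge\frac12(e^{\kappa/8}-1)$ in every market.
\item[(ii)] If an online rule on $\M_{\rm all}$ has $U^+(X_T)\ge0$ in every market, then in every market
\[
U^+(X_T)\le C(1+\kappa)^{7/2}e^{\kappa/8},
\]
where $C$ is a universal constant.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:mmv}.
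\end{proof}

The rule in (i) invests a stake of $1/(4\gamma)$ with half the Kelly fraction. Monotonicity restores exponential growth, but only one eighth of the exponent. The number $\kappa/8$ is the information of \cite{Chernoff} between the physical and the risk-neutral measure, and the link between power-utility portfolios and shortfall exponents is known \citep{Stutzer}. Part (ii) shows that unlimited borrowing does not improve this exponent online, although it yields the exponent $\kappa$ when $\kappa$ is known.

\section{Learning the Long-Term Factor in Stationary Markets}

In a stationary market the past determines the long-term factor, and the remaining obstacle is statistical. In this section $T=1$ is the unit of time, $\eta\in\mathbb R^n$ is constant and \emph{unobserved}, and $\kappa=|\eta|^2$. The investor has a history of $N$ horizons, namely the path of $R$ on $[-N,0]$.

A \emph{learning rule} is a predictable functional $u$ of the observed returns and an independent seed, with $\E\int_0^1|u_t|^2dt<\infty$ for every $\eta$. The mean and variance in $U(\eta)$ are taken over all randomness, including the history. Define
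\[
\Eff(n,N,\bar\kappa)=\sup_u\ \inf_{1\le|\eta|^2\le\bar\kappa}\frac{U(\eta)}{U^*(\eta)} .
\]
For $0<\nu<\infty$, let
\begin{equation}\label{eq:Psi}
\Psi(\nu)=\inf_h\ \sup_{z\le0}\Big\{(h(z)-1)^2+\frac{e^z}\nu\big(h(z)+h'(z)\big)^2\Big\},
\end{equation}
where $h$ ranges over the $C^1$ functions on $(-\infty,0]$ that are constant near $-\infty$. Put $\Psi(0)=1$ and $\Psi(\infty)=0$.

\begin{theorem}\label{th:sample}
\begin{itemize}
\item[(i)] Let $\bar\kappa\to\infty$, $n=o(\bar\kappa e^{\bar\kappa})$ and $N/(4\bar\kappa e^{\bar\kappa})\to\nu\in[0,\infty]$. Then
\[
\Eff(n,N,\bar\kappa)\to1-\Psi(\nu).
\]
\item[(ii)] We have $(1+2\sqrt\nu)^{-2}\le\Psi(\nu)\le(1+\nu)^{-1}$, and $\nu\Psi(\nu)\to1$ as $\nu\to\infty$.
\item[(iii)] If the number $\kappa$ is disclosed to the investor, there is a rule with $U/U^*\to1$, uniformly in $\kappa\ge1$, as $N/n\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
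The proof is in Appendix \ref{app:sample}.
\end{proof}

For small $\varepsilon$ and large $\bar\kappa$, efficiency $1-\varepsilon$ thus takes about $4\bar\kappa e^{\bar\kappa}/\varepsilon$ horizons of data. When $\bar\kappa$ is proportional to $n$, as for uncorrelated assets with comparable Sharpe ratios, this is exponential in $n$ for every algorithm, model-free or not. The upper bound on efficiency uses only one ray of parameters, so it persists if the direction of $\eta$ is known. By (iii), the exponential cost comes entirely from the scalar long-term factor.

The treatment of the history matters here. If one instead averages the utility conditional on the history, as in \cite{KanZhou}, the term $\Var(G)$ in \eqref{eq:decomp} disappears, and so does the exponential threshold. The bounds of Section 3 hold conditionally on the history. The distinction also vanishes when there is no history, and in that case the constant $1/16$ returns.

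\begin{theorem}\label{th:nohistory}
Let $N=0$. The rule $u_t=R_t/4$ has $U=\kappa/16-n/32$. If a learning rule has $U\ge a\kappa-C$ for all $\eta\in\mathbb R^n$, for constants $a$ and $C$, then $a\le1/16$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:nohistory}.
\end{proof}

\section{Numerical Study}

Table \ref{tab} evaluates the closed formulas on $\M_{\rm all}$. No simulation is involved. The last row is the smaller of $U^*$ and the first bound in \eqref{eq:upper} with $\delta=0$.

\begin{table}[h]
\centering
\caption{Utilities when the future is unrestricted}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$\kappa$ & $0.1$ & $1$ & $5$ & $10$ & $20$\\
\midrule
Classical optimum $U^*$ & $0.0263$ & $0.430$ & $36.9$ & $5506$ & $1.2\times10^8$\\
Time-consistent portfolio & $0.0250$ & $0.250$ & $1.25$ & $2.50$ & $5.00$\\
Online rule \eqref{eq:16} & $0.0262$ & $0.358$ & $3.31$ & $9.88$ & $32.4$\\
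Bound for all safe online rules & $0.0263$ & $0.430$ & $27.4$ & $78.7$ & $240$\\
\bottomrule
\end{tabular}
\end{table}

For small $\kappa$, the value \eqref{eq:16} agrees with $U^*$ to second order, so little is gained by estimating $K(0,T)$. For large $\kappa$, almost all of the classical utility is out of reach of safe online rules.

\section{Conclusion}

In deterministic time-varying markets with observed immediate factors, the utility of a safe online investor is governed by the profitability that is guaranteed in advance. The functional $\Lambda$ measures this for every class of markets, and one moving target attains the resulting bound up to a universal factor. In stationary markets the long-term factor can be learned, but for the unconditional objective the history must be exponentially long in $\kappa$.

The best universal factor lies between $4$ and $80$, and we have not determined it. The positive results of Section 3 use exact immediate factors. Matching results for time-varying markets with estimated or random coefficients, or with portfolio constraints, remain open.

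\appendix

\section{The Proof of Lemma \ref{le:moment}}\label{app:moment}

Admissibility gives $\E\sup_tX_t^2<\infty$, and $m'=\eta^\top\E(u)=Ap$. Put $\widetilde u=u-\E(u)$ and $\widetilde X=X-m$. By It\^o's formula, $V$ is absolutely continuous and
\[
V'=2\E(\widetilde X\eta^\top\widetilde u)+\E|u|^2=\E|\widetilde u+\widetilde X\eta|^2-AV+|\E(u)|^2\ge A(p^2-V).
\]
Conversely, given $p$, the stated target has $\int c^2dk<\infty$. The linear equation $dX=(c-X)\eta^\top dR$ then has a solution with $\E\sup_tX_t^2<\infty$, so the rule is admissible. Its mean solves $dm=(c-m)dk$, whence $m_t=\int_0^tp\,dk$. Thus $\E(u)=p\eta$ and $\widetilde u=-\widetilde X\eta$, and equality holds.

Integrating \eqref{eq:moment} gives
\begin{equation}\label{eq:Vint}
V_t\ge e^{-(k_t-k_s)}V_s+\int_s^te^{-(k_t-k_x)}p_x^2\,dk_x .
\end{equation}
Using this on $[t,T]$, together with $p-e^{-(\kappa-k)}p^2\le e^{\kappa-k}/4$, proves \eqref{eq:a}. The Cauchy--Schwarz inequality and \eqref{eq:Vint} with $s=0$ prove \eqref{eq:b}.

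For \eqref{eq:c}, let $J_t=\int_s^te^{-(k_t-k_x)}p_x\,dk_x$. Then $dJ=(p-J)dk$, so $m_t-m_s=J_t+\int_s^tJ\,dk$. By Cauchy--Schwarz and \eqref{eq:Vint}, $J_t^2\le(1-e^{-(k_t-k_s)})V_t$, and \eqref{eq:c} follows.

\section{The Proof of Theorem \ref{th:main}}\label{app:main}

Fix $\eta\in\M$. Write $\ell_t=k_t+f_t$ and $g_t=e^{f_t/2}$.

\medskip
(i) The target \eqref{eq:rule} is bounded, and $c_t$ depends only on $\eta$ restricted to $[0,t]$. The rule is therefore admissible and online.

For the analysis, replace $\ell$ on $[0,T)$ by its right-continuous version. This changes $c$ at countably many times and does not change $X$. Let $y_t=\Lambda_t/2+g_t$, so that $c=(1+y)^2/8$ and $y_T=1+\Lambda/2$. Set $\ell_{0-}=0$, $y_{0-}=1$ and $c_{0-}=1/2$. Since $g=e^{-k/2}e^{\ell/2}$ and $d\Lambda_t=g\,dk$, integration by parts gives
\[
dy=e^{-k/2}\,d(e^{\ell/2})
\]
as measures on $[0,T]$. Hence $y$ is nondecreasing, and
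\[
0\le dc\le q\,e^{-k/2}\,d(e^{\ell/2}),\qquad q:=\frac{1+y_T}4\ge\frac12 .
\]
Let $Z_t=\exp(-\int_0^t\eta^\top dR-k_t/2)$. The equation $d(c-X)=dc-(c-X)\eta^\top dR$ yields
\[
c_T-X_T=\tfrac12Z_T+\int_{[0,T]}\frac{Z_T}{Z_s}\,dc_s .
\]
As $Z_t=\exp(-\int_0^t\eta^\top dB-3k_t/2)$, we have $\|Z_T/Z_s\|_2=e^{-(\kappa-k_s)/2}$. Minkowski's inequality and $\ell_T=\kappa$ give
\[
\|c_T-X_T\|_2\le e^{-\kappa/2}\Big(\tfrac12+q\,(e^{\kappa/2}-1)\Big)\le q .
\]
Finally $c_T=2q^2$ and $q=\frac12+\frac\Lambda8$. By \eqref{eq:embed},
\[
U\ge q^2-\frac14=\frac\Lambda8+\frac{\Lambda^2}{64}\ge\frac Y{16}.
\]

(ii) The argument has three steps.

1. \emph{Safety bounds the variance at every time.} Let $m,V$ be the moments of the rule in market $\eta$. Every $\eta'\in\M$ that agrees with $\eta$ on $[0,t]$ has the same $m_t$ and $V_t$. Apply \eqref{eq:a} in market $\eta'$, use $U(\eta')\ge-\delta$, and let $\int_t^T|\eta'|^2ds\to f_t$. This gives
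\begin{equation}\label{eq:safe}
V_t\le g_t^2\Big(m_t+\delta+\tfrac14(g_t^2-1)\Big),\qquad0\le t\le T .
\end{equation}

2. \emph{The variance bounds the growth of the mean.} Let $v=\sqrt V$ and $F_t=\delta+\int_0^tv\,dk$. By \eqref{eq:c}, $m+\delta\le F+v$. Then \eqref{eq:safe} gives $(v-g^2/2)^2\le g^2F+g^4/2$, so
\[
v\le g\sqrt F+\tfrac54g^2,\qquad F_t\le\delta+\tfrac54\Gamma+\int_0^t\sqrt{F}\,d\Lambda .
\]
Call the last right-hand side $H_t$. Then $dH\le\sqrt H\,d\Lambda$, and hence
\[
\sqrt{F_T}\le\sqrt{H_T}\le\sqrt{\delta+\tfrac54\Gamma}+\frac\Lambda2 .
\]
By \eqref{eq:c} again, and since $1-e^{-\kappa}\le\kappa\le\Gamma$,
\[
U+\delta\le F_T+v_T\sqrt\Gamma-v_T^2\le F_T+\frac\Gamma4\le\Big(\frac\Lambda2+\sqrt{\delta+\tfrac32\Gamma}\Big)^2 .
\]
Expanding and using $\sqrt{\delta+3\Gamma/2}\le\sqrt\delta+\sqrt{3\Gamma/2}$ gives the first inequality in \eqref{eq:upper}.

3. \emph{Comparison of $\Gamma$ and $Y$.} For $s\ge t$, monotonicity of $\ell$ gives $g_s\ge g_te^{-(k_s-k_t)/2}$. Since $g_t\le e^{(\kappa-k_t)/2}$,
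\[
\Lambda-\Lambda_t\ge2g_t\big(1-e^{-(\kappa-k_t)/2}\big)\ge2(g_t-1).
\]
Therefore $\Gamma=\int g_t\,d\Lambda_t\le\int(1+\frac12(\Lambda-\Lambda_t))\,d\Lambda_t=Y$. Also $\Lambda/2\le\sqrt Y$ and $(1+\sqrt{3/2})^2<5$. The second inequality in \eqref{eq:upper} follows.

\section{The Proof of Theorem \ref{th:sharp}}\label{app:sharp}

\begin{lemma}\label{le:16}
Let $F$ be locally absolutely continuous on $[0,\infty)$. Suppose that, for constants $a$ and $C$,
\[
F'(x)^2\le F(x)+|F'(x)|-ax^2+C\quad\text{almost everywhere}.
\]
Then $a\le1/16$.
\end{lemma}
\begin{proof}
Assume $a>0$. We have $|F'|\le1+\sqrt{(F+C)_+}$, so $F=O(x^2)$ and $F'=O(x)$. Let $b=\limsup_{x\to\infty}F(x)/x^2$. The hypothesis gives $b\ge a$ and $|F'(x)|\le(\sqrt{b-a}+o(1))x$. Integrating gives $b\le\frac12\sqrt{b-a}$. Hence $a\le b-4b^2\le1/16$.
\end{proof}

We use two consequences of Lemma \ref{le:moment}. First, the choice $p_t=p(k_t)$ defines an online rule with utility
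\begin{equation}\label{eq:Up}
U_p(\kappa)=\int_0^\kappa\big(p(k)-e^{-(\kappa-k)}p(k)^2\big)dk,
\end{equation}
which is concave in $p$. Second, in a truncated market $\eta\mathbf 1_{[0,s]}$, \eqref{eq:a} gives $U\le m_s-V_s$. Below, $e_1$ is the first unit vector.

\medskip
(i) Take $p(k)=\frac12+\frac k4$. This gives the stated target, and \eqref{eq:Up} gives \eqref{eq:16}.

For the converse, consider the truncations of $(T-t)^{-1/2}e_1$ at times $s<T$. The moments at time $t$ are the same for all $s\ge t$. Regard them as functions of $k=k_t\in[0,\infty)$. The guarantee implies $m(k)-V(k)\ge ak^2-C$. For $F(k)=\int_0^k\sqrt V$, inequality \eqref{eq:c} gives $m\le F+F'$. Since $V=F'^2$, Lemma \ref{le:16} applies.

\medskip
(ii) Put $S_i=e^{\kappa_i}-1$. It suffices to consider sequences along which $\Delta$ has a finite limit or tends to infinity.

Suppose a rule has $U\ge\varepsilon U^*$ on the class, with $\varepsilon\ge0$. Let $m(k),V(k)$ be its moments in the constant market $\sqrt{\kappa_2/T}\,e_1$, and put $m_i=m(\kappa_i)$. Truncation gives
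\[
m(k)-V(k)\ge\varepsilon(e^k-1)/4\ge0,\qquad\kappa_1\le k\le\kappa_2 .
\]
By \eqref{eq:b}, $0\le m_i\le S_i$. Let $v=\sqrt V$ and $F(k)=m_1+\int_{\kappa_1}^kv$. By \eqref{eq:c}, $v^2\le m\le F+v$ on $[\kappa_1,\kappa_2]$. So $v\le\sqrt F+1$ and $m\le(\sqrt F+1)^2$. As in Step 2 of Appendix \ref{app:main}, $\sqrt{F(\kappa_2)}\le\sqrt{m_1+\Delta}+\Delta/2$. Hence
\begin{equation}\label{eq:growth}
\sqrt{m_2}\le\sqrt{m_1}+\Delta/2+\sqrt\Delta+1 .
\end{equation}

\emph{Case 1: $\Delta$ has a finite limit.} Then $\kappa_1\to\infty$, and we must show $\Eff=\sech^2(\Delta/2)+o(1)$. Let $x_*=(1+e^{-\Delta})^{-1}\ge\frac12$, so that $4x_*(1-x_*)=\sech^2(\Delta/2)$.

Put $x_i=m_i/S_i$. By \eqref{eq:b}, $\varepsilon\le4x_i(1-x_i)$ for $i=1,2$. By \eqref{eq:growth}, $x_2\le e^{-\Delta}x_1+o(1)$. So either $x_1\ge x_*$ or $x_2\le1-x_*+o(1)$. In both cases $\varepsilon\le\sech^2(\Delta/2)+o(1)$.

Conversely, a constant target $c$ has $p(k)=ce^{-k}$. By \eqref{eq:Up}, it gives $U/U^*=4x(1-x)$ with $x=ce^{-\kappa}$. For $c=x_*e^{\kappa_1}$ we have $x\in[1-x_*,x_*]$ on the class, so $U/U^*\ge\sech^2(\Delta/2)$.

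\emph{Case 2: $\Delta\to\infty$.} Let $M=(e^{\kappa_1/2}+\Delta/2)^2$. We must show $\Eff=(4+o(1))Me^{-\kappa_2}$. The upper bound follows from \eqref{eq:growth}, since $\varepsilon S_2/4\le m_2\le(1+o(1))M$.

For the lower bound, let $k_*=\kappa_2-2\sqrt\Delta$ and define
\[
p^0(k)=\begin{cases}e^{\kappa_1-k},&k\le\kappa_1,\\ \sqrt{S_1}+\frac12(k-\kappa_1),&\kappa_1<k\le k_*,\\ 0,&k>k_*,\end{cases}
\qquad
p^1(k)=\tfrac12e^{(\kappa_1-k)_+}.
\]
Under $p^0$ we have $m(\kappa_1)=V(\kappa_1)=S_1$. On $(\kappa_1,k_*]$ we have $m=(p^0)^2$, so $(m-V)'=p^0-(m-V)$ and $U_{p^0}\ge0$. For $k\ge k_*$ it follows that
\[
U_{p^0}(k)\ge m(k_*)\big(1-e^{-(k-k_*)}\big),\qquad m(k_*)=(1+o(1))M .
\]
Under $p^1$ we have $U_{p^1}(\kappa_1)=S_1/4$, and the derivative afterwards is $\frac14+V$. So $U_{p^1}(k)\ge(S_1+k-\kappa_1)/4$ for $k\ge\kappa_1$.

Take $p=(1-\Delta^{-1})p^0+\Delta^{-1}p^1$ and use concavity. For $k\ge\kappa_2-\sqrt\Delta$ we get $U_p(k)\ge(1-o(1))M$. For $\kappa_1\le k<\kappa_2-\sqrt\Delta$ and large $\Delta$,
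\[
Me^{-\kappa_2}(e^k-1)\le(1+\Delta)^2e^{-\sqrt\Delta}\,e^{\kappa_1}(1-e^{-k})\le\frac{S_1+k-\kappa_1}{4\Delta}\le U_p(k),
\]
because $e^{\kappa_1}(1-e^{-k})\le S_1+k-\kappa_1$. Thus $U_p(k)\ge(1-o(1))Me^{-\kappa_2}(e^k-1)$ on all of $[\kappa_1,\kappa_2]$, as required.

\section{The Proof of Theorem \ref{th:mmv}}\label{app:mmv}

(i) The rule gives $X_T=(G-1)/4$ with $G=\exp(\frac12\int_0^T\eta^\top dB+\frac38\kappa)$, and $\E(1/G)=e^{-\kappa/4}$. For $a,x>0$ we have $(a-x)_+^2\le4a^3/(27x)$. Taking $c=a-\frac14$ in \eqref{eq:mmv} gives
\[
U^+(X_T)\ge a-\tfrac12-\tfrac{16}{27}a^3e^{-\kappa/4}.
\]
The choice $a=\frac34e^{\kappa/8}$ proves the claim.

\medskip
(ii) If $\kappa=0$, then $U^+(X_T)\le\E(X_T)=0$. Fix a market with $\kappa>0$ and let $J=\lceil\kappa\rceil$. Choose $0=t_0<\dots<t_J=T$ with $k_{t_j}=\min(j,\kappa)$, and write $X_j=X_{t_j}$. The letter $C$ denotes universal constants.

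In the market truncated at $t_j$, the terminal gain is $X_j$ plus a martingale increment. By Jensen's inequality in \eqref{eq:mmv}, the hypothesis gives $U^+(X_j)\ge0$. Choose $c_j$ that attains the supremum in \eqref{eq:mmv} with an error below $1/4$. Then
\begin{equation}\label{eq:cj}
c_j>U^+(X_j)\ge0,\qquad\E(c_j-X_j)_+^2\le c_j .
\end{equation}
In particular, $\|X_j^-\|_2\le\sqrt{c_j}$ and $\mathbb P(X_j<c_j/2)\le4/c_j$.

Let $D_t=\exp(-\int_0^t\eta^\top dB-k_t/2)$ and $d\mathbb Q=D_T\,d\mathbb P$. Under $\mathbb Q$, $R$ is a Brownian motion. Also $X$ is a $\mathbb Q$-martingale, since $\E_{\mathbb Q}(\int_0^T|u|^2dt)^{1/2}<\infty$ by Cauchy--Schwarz. Let $\sigma=\inf\{t:D_t=e\}$, with $\inf\emptyset=\infty$. In the clock $k$, the process $\log D$ is a $\mathbb Q$-Brownian motion with drift $1/2$. Its first passage law gives
\[
q_j:=\mathbb Q(\sigma>t_j)=\int_{k_{t_j}}^\infty\frac{e^{-(1-s/2)^2/(2s)}}{\sqrt{2\pi s^3}}\,ds .
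\]
This lies between two universal multiples of $(1+k_{t_j})^{-3/2}e^{-k_{t_j}/8}$. In particular $q_{j-1}\le Cq_j$. Put $b_j=c_jq_j$.

Fix $1\le i\le J$. Stop $X$ at the first grid time not before $\sigma$, or at $t_i$ if that comes first. The stopped value has $\mathbb Q$-mean zero, so
\begin{equation}\label{eq:stop}
\E_{\mathbb Q}[X_i^+;\sigma>t_i]\le\sum_{j=1}^i\E_{\mathbb Q}[X_j^-;\sigma>t_{j-1}].
\end{equation}
Since $D_{t_i}\le e$ on $\{\sigma>t_i\}$, the left side is at least
\[
\frac{c_i}2\Big(q_i-e\,\mathbb P(X_i<c_i/2)\Big)\ge\frac{b_i}2-2e .
\]
For the right side, note that
\[
\E[D_{t_j}^2;\sigma>t_{j-1}]\le e\,\E[D_{t_{j-1}}^2;\sigma>t_{j-1}]\le e^2q_{j-1}.
\]
By Cauchy--Schwarz, the $j$-th term in \eqref{eq:stop} is at most $e\sqrt{c_jq_{j-1}}\le C\sqrt{b_j}$. Hence $b=\max_jb_j$ satisfies $b\le4e+CJ\sqrt b$, so $b\le CJ^2$. By \eqref{eq:cj},
\[
U^+(X_T)<c_J\le CJ^2/q_J\le C(1+\kappa)^{7/2}e^{\kappa/8}.
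\]

\section{The Proof of Theorem \ref{th:sample}}\label{app:sample}

In Steps 1 and 2 we assume $0<\nu<\infty$.

\medskip
1. \emph{Upper bound on the efficiency.} We combine the bound of \cite{HJ} with the Cram\'er--Rao inequality. The latter is used as a differential inequality, an idea of \cite{HL}.

Take $\eta=xe_1$, so that $\kappa=x^2$. The law of the observations has density $\exp(xS-(N+1)x^2/2)$ with respect to the law at $x=0$, where $S=e_1^\top(R_1-R_{-N})$. The gain $X_1$ is the same functional under all these equivalent laws, and it is integrable under each. So $m=\E(X_1)$ is smooth in $x$, and
\begin{equation}\label{eq:score}
\frac{dm}{dx}=\Cov(X_1,S),\qquad\Var(S)=N+1 .
\end{equation}
Let $D=\exp(-\eta^\top B_1-\kappa/2)$, where $B_1=R_1-\eta$. As in Appendix \ref{app:mmv}, $\E(DX_1)=0$. Therefore
\[
\Cov(X_1,D)=-m,\qquad\Var(D)=e^\kappa-1,\qquad\Cov(D,S)=-x .
\]
The first two identities show that $U\le U^*$. The correlation of $D$ and $S$ is at most $(N+1)^{-1/2}$ in absolute value. The Gram matrix of their standardized versions thus has norm at most $1/\omega$, where $\omega=(1+(N+1)^{-1/2})^{-1}$. Consequently,
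\[
\Var(X_1)\ge\omega\Big(m^2e^{-\kappa}+\frac{4\kappa}{N+1}\Big(\frac{dm}{d\kappa}\Big)^2\Big).
\]
For $x>0$, define $h$ by $\omega m=\frac12e^\kappa h(z)$, where $z=\kappa-\bar\kappa$. Then
\[
4\omega e^{-\kappa}U\le1-(h-1)^2-\frac{4\kappa e^{\bar\kappa}}{N+1}\,e^z(h+h')^2 .
\]
Suppose the rule has $U\ge\varepsilon U^*$ for $1\le\kappa\le\bar\kappa$, with $\varepsilon\in[0,1]$. Fix $L>1$. Uniformly on $[-L,0]$, the vector
\[
\mathbf v_h=\big(h-1,\ e^{z/2}(h+h')/\sqrt\nu\big)
\]
then satisfies $|\mathbf v_h|^2\le1-\varepsilon+o(1)$. In particular $|h-1|\le2$ there for large $\bar\kappa$.

Choose a $C^1$ function $\chi$ with values in $[0,1]$ and $|\chi'|\le2$, equal to $0$ for $z\le-L$ and to $1$ for $z\ge1-L$. The function $\tilde h=1+\chi(h-1)$ is allowed in \eqref{eq:Psi}, and
\[
\mathbf v_{\tilde h}=\chi\mathbf v_h+\big(0,\ e^{z/2}(1-\chi+\chi'(h-1))/\sqrt\nu\big).
\]
Hence $\sqrt{\Psi(\nu)}\le\sqrt{1-\varepsilon+o(1)}+5e^{(1-L)/2}/\sqrt\nu$. Letting $\bar\kappa\to\infty$ and then $L\to\infty$ gives $\limsup\Eff\le1-\Psi(\nu)$.

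\medskip
2. \emph{A matching rule.} Fix $h$ as in \eqref{eq:Psi}, and extend it to a $C^1$ function on $\mathbb R$ that is constant near $+\infty$. Let $\hat\eta=(R_0-R_{-N})/N=\eta+\xi$, where $\xi\sim\mathcal N(0,I/N)$. Use
\[
u_t=(c-X_t)\hat\eta,\qquad c=\tfrac12e^{|\hat\eta|^2}h(|\hat\eta|^2-\bar\kappa).
\]
Then $X_t=c(1-Z_t)$ with $Z_t=\exp(-\hat\eta^\top R_t-t|\hat\eta|^2/2)$, and
\begin{equation}\label{eq:Z}
\E(Z_t\mid\hat\eta)=e^{-t\hat\eta^\top\eta},\qquad\E(Z_t^2\mid\hat\eta)=e^{t(|\xi|^2-\kappa)} .
\end{equation}
For $N>6$ the rule is admissible for every $\eta$. With $G=c(1-e^{-\hat\eta^\top\eta})$, the variance decomposition gives
\begin{equation}\label{eq:decomp}
U=\E(G)-\E\big[c^2(e^{|\xi|^2-\kappa}-e^{-2\hat\eta^\top\eta})\big]-\Var(G).
\end{equation}
All estimates below are uniform in $1\le\kappa\le\bar\kappa$. Since $\bar\kappa/N\to0$ and $n/N\to0$, the variables $\eta^\top\xi$ and $|\xi|^2$ tend to zero in probability. Their exponential moments of each fixed order are eventually bounded. Also $|\hat\eta|^2=\kappa+2\eta^\top\xi+|\xi|^2$, and $h,h'$ are bounded and uniformly continuous. With $z=\kappa-\bar\kappa$, the first two terms of \eqref{eq:decomp} therefore add up to
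\[
U^*\cdot\big(2h(z)-h(z)^2+o(1)\big).
\]
The gradient of $G$ in $\hat\eta$ is
\[
\nabla G=e^{|\hat\eta|^2}\Big((h+h')(1-e^{-\hat\eta^\top\eta})\,\hat\eta+\tfrac12h\,e^{-\hat\eta^\top\eta}\,\eta\Big),
\]
with $h,h'$ evaluated at $|\hat\eta|^2-\bar\kappa$. The same facts give
\[
\|\nabla G\|_2\le\sqrt\kappa\,\Big((e^\kappa-1)\big(|h(z)+h'(z)|+o(1)\big)+O(1)\Big).
\]
The Gaussian Poincar\'e inequality states that $\Var(G)\le\|\nabla G\|_2^2/N$. Since $4\kappa e^\kappa/N\le(1+o(1))e^z/\nu$ and $\kappa/N\to0$, we obtain
\[
\frac U{U^*}\ge1-(h(z)-1)^2-\frac{e^z}\nu\big(h(z)+h'(z)\big)^2-o(1).
\]
Optimizing over $h$ gives $\liminf\Eff\ge1-\Psi(\nu)$.

\medskip
3. \emph{Part (ii) and the endpoints.} The constant $h=\nu/(1+\nu)$ gives $\Psi(\nu)\le1/(1+\nu)$. Suppose the supremum in \eqref{eq:Psi} equals $q^2$ for some $h$, with $q\ge0$. Then $|h-1|\le q$ and $|(e^zh)'|\le q\sqrt\nu\,e^{z/2}$. Integrating from $z=2\ln s$ to $0$ gives
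\[
1-q\le(1+q)s^2+2q\sqrt\nu\,(1-s),\qquad0<s<1 .
\]
By passing to the infimum, this holds for $q=\sqrt{\Psi(\nu)}$. Letting $s\to0$ gives $q\ge(1+2\sqrt\nu)^{-1}$. As $\nu\to\infty$ we have $q\to0$, so $\liminf2q\sqrt\nu\ge1+s$ for every $s<1$. This proves (ii).

The efficiency lies in $[0,1]$ and is nondecreasing in $N$, because history can be ignored. The cases $\nu=0$ and $\nu=\infty$ of (i) therefore follow from Steps 1 and 2 and part (ii).

\medskip
4. \emph{Part (iii).} Use the rule of Step 2 with $c=e^\kappa/2$. For $N>2$, \eqref{eq:embed} and \eqref{eq:Z} give
\[
U\ge c-\tfrac14-c^2e^{-\kappa}\,\E(e^{|\xi|^2})=U^*-\frac{e^\kappa}4\Big(\big(1-\tfrac2N\big)^{-n/2}-1\Big).
\]
The last bracket tends to zero as $N/n\to\infty$, and $e^\kappa/U^*$ is bounded for $\kappa\ge1$.

\section{The Proof of Theorem \ref{th:nohistory}}\label{app:nohistory}

By It\^o's formula, the rule gives $X_1=(|R_1|^2-n)/8$. Its mean is $\kappa/8$ and its variance is $(4\kappa+2n)/64$, so $U=\kappa/16-n/32$.

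For an arbitrary learning rule and $\eta=xe_1$, \eqref{eq:score} with $N=0$ gives $\Var(X_1)\ge m'(x)^2$. The guarantee then implies $m'(x)^2\le m(x)-ax^2+C$ for all $x\ge0$. Lemma \ref{le:16} gives $a\le1/16$.

\end{document}
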